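\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Ph}{\widehat P}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Filling numbers and string susceptibility of\\
multi-arc $\beta$-ensembles at critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}

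\begin{document}
\maketitle

\begin{abstract}
The numbers of eigenvalues in the arcs of a one-matrix model are shown to be asymptotically discrete Gaussian for every $\beta>0$, without the usual condition of off-criticality. The eigenvalues are assumed to concentrate on finitely many arcs and points. On this set, apart from a subset of capacity zero, the potential has to be $C^2$ and the equilibrium density positive. This covers every confining real analytic potential, on the line or with the hard edge of the complex matrix model, as well as the double-scaling limits towards such a potential at merging and shrinking arcs. An arc that has shrunk to a point contributes a variable with at most two values. Along subsequences the macroscopic multi-loop correlators and the ratio $Z_{N+1}Z_{N-1}/Z_N^2$, whose logarithm is the string susceptibility at finite $N$, converge to theta function expressions. These depend on the potential only through the limiting set and one fugacity for each component. The fugacities are not determined in general. The main tool is an estimate for the insertion of one eigenvalue into the bulk.
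\end{abstract}

\section{Introduction}

The smoothed correlations of the eigenvalues of a large random matrix retain very little of the potential. If the eigenvalues fill one interval, the two-loop correlator depends only on its endpoints and on the Dyson index $\beta$ \cite{AJM,Been,Joh}. Akemann proposed a classification by the support for any number of arcs, for the hermitian model in \cite{Ak96} and for the complex model in \cite{Ak97}. In the second paper he conjectured that the two models have the same classes and derived a universal string susceptibility for two arcs. He also listed five double-scaling limits in which arcs merge or shrink.

It was understood later that the classification needs one more ingredient. The numbers of eigenvalues in the arcs are integers which fluctuate by amounts of order one. Bonnet, David and Eynard \cite{BDE} argued that their law is a Gaussian restricted to a lattice, with a centre that moves with $N$. The correlators then contain a theta function. For $\beta=2$ this behaviour is established through the asymptotics of orthogonal polynomials \cite{DKMVZ,Pastur,BD,CFWW}. That method also reaches singular analytic potentials \cite{DKMVZ} and particular transitions such as the birth of an arc \cite{Eyn,BL,Claeys,Mo}. For general $\beta$ the discrete Gaussian law is due to Shcherbina \cite{Shch} and to Borot and Guionnet \cite{BG}; see \cite{BGG} for ensembles on a lattice.

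The proofs in \cite{Shch,BG} require an analytic potential which is \emph{off-critical}. This means that the density is positive inside the arcs and generic at their ends, and that no new arc is about to appear. The free energy at fixed filling fractions is expanded up to $o(1)$, smoothly in the fractions, and is then summed over them. At a critical potential an arbitrarily small change of the fractions can change the number of arcs, so this route is closed. Bekerman, Lebl\'e and Serfaty \cite{BLS} treat critical multi-arc potentials of finite smoothness. Their test functions, however, obey linear conditions which remove in particular all dependence on the filling numbers.

The aim here is to determine the law of the filling numbers and the string susceptibility for every $\beta>0$ without off-criticality. The eigenvalues have to concentrate on finitely many arcs and points. Apart from a set of capacity zero, the potentials have to converge there in $C^2$ and the equilibrium density has to be positive. Nothing is required of the weight at the exceptional points. Every confining real analytic potential is included, and so is every transition of \cite{Ak97} that is realized by real confining potentials, with any number of further arcs present. The result is Theorem \ref{main}. It concerns macroscopic observables at order $N^0$. It does not locate the centre of the discrete Gaussian, which is not universal.

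No expansion of the free energy is used. Instead, the cost of adding one eigenvalue is compared in two neighbouring ensembles. As in Widom's insertion method \cite{Widom}, this cost is expressed by the average of $|\det(y-M)|^\beta$, and $y$ may be placed in the regular part of an arc, far from all critical points. The central step shows that the ratio of two such averages hardly changes when $y$ is moved into the complex plane. At intermediate distances from the axis this follows from the loop equation. At the distance $1/N$ it follows from monotonicity, with no knowledge of the local statistics.

The paper is organized as follows. Section 2 contains the definitions and the main theorem. In section 3 the loop equation is used to separate the filling numbers from the Gaussian fluctuations. Section 4 treats the insertion of an eigenvalue into an arc, and section 5 the insertion into an arc that has shrunk to a point. The proof is completed in section 6, where the universality classes are described. Section 7 gives the string susceptibility, with explicit formulas for two arcs. The correlation inequalities and the verification of the hypotheses for analytic potentials are in the appendices.

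\section{Basic Definitions}

Fix $\beta>0$. A \emph{weight} is a locally finite Borel measure $w$ on $\R$. With $X(f)=\sum_{l=1}^nf(x_l)$ the partition function is
\begin{equation}
Z_n[f]=\frac1{n!}\int_{\R^n}e^{X(f)}\prod_{l<m}|x_l-x_m|^\beta\prod_{l=1}^nw(dx_l),\qquad Z_n=Z_n[0].
\end{equation}
The corresponding probability measure and expectation are $P_n^f$ and $\E_n^f$, and the superscript is dropped for $f=0$. For $\beta=2$ the weight $e^{-NV}dx$ gives the hermitian model. Its restriction to $[0,\infty)$ gives the eigenvalues of $\phi^\dagger\phi$ in the complex model.

A \emph{test function} is a real $f\in C^1(\R)$ with $f'(x)=O(x^{-2})$ and $f(+\infty)=f(-\infty)$. Examples are the real and imaginary parts of the loop variable $1/(p-x)$ for $p\notin\R$.

Let $\sigma=\sigma_1\cup\dots\cup\sigma_s$ be a union of disjoint compact intervals. Each $\sigma_j$ is either an \emph{arc}, of positive length, or a \emph{point}, and there is at least one arc. The weight $w=w_N$ depends on $N$, and the number of eigenvalues is $n=N+d$ with $d\in\Z$ fixed. The hypotheses are the following.
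\begin{itemize}
\item[(A1)] There is a probability measure $\mu$ such that for each $d$ one has $0<Z_{N+d}<\infty$ for large $N$, and under $P_{N+d}$ the empirical measure converges to $\mu$ in probability. Every neighbourhood of $\sigma$ contains all eigenvalues with $P_{N+d}$-probability tending to one.
\item[(A2)] There is an open set $\Omega\subset\sigma$ such that $\sigma\setminus\Omega$ has logarithmic capacity zero and the following holds on $\Omega$. The weight is $w_N=e^{-\beta NV_N/2}dx$, where $V_N\to V$ in $C^2$ on compact subsets. The measure $\mu$ has a continuous density $\rho>0$. The function $V(x)-2\int\log|x-y|\,\mu(dy)$ is locally constant.
\end{itemize}
The filling numbers $k=(k_1,\dots,k_s)$ count the eigenvalues in fixed disjoint neighbourhoods of the $\sigma_j$. The unit vectors of $\Z^s$ are $e_j$, and $\one=\sum_je_j$.

The result is expressed through the electrostatics of $\sigma$. Let $\omega_j$ be the signed measure on $\sigma$ which has mass $\delta_{ij}$ on $\sigma_i$ and whose logarithmic potential is constant on each arc. Its Cauchy transform is $p(z)/\sqrt{\prod(z-a)}$, with the product over the endpoints of the arcs, a real polynomial $p$ fixed by the masses, and an extra factor $1/(z-c)$ if $\sigma_j=\{c\}$. Put $\omega(f)=(\int f\,d\omega_j)_{j\le s}$ and
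\begin{equation}
Q_{ij}=-\int\log|x-y|\,\omega_j(dy),\qquad x\in\sigma_i,
\end{equation}
with the convention $Q_{jj}=0$ if $\sigma_j$ is a point. Apart from these entries $Q_{ij}$ is the mutual energy of $\omega_i$ and $\omega_j$. Hence $Q$ is symmetric, and it is positive definite on the vectors of sum zero that are supported on the arcs.

Let $\sigma^\circ$ be the interior of $\sigma$. Let $\mathcal G(z,y)$ be the Green function of $\C\setminus(\R\setminus\sigma^\circ)$, with singularity $-\log|z-y|$, and put
\begin{equation}
B(f,g)=\frac1{\pi^2}\int_{\sigma^\circ}\!\int_{\sigma^\circ}\mathcal G(x,y)f'(x)g'(y)\,dx\,dy .
\end{equation}
Finally, let $\Lambda_d$ be the set of $q\in\Z^s$ with $\one\cdot q=d$ and with $q_j\in\{0,1\}$ whenever $\sigma_j$ is a point. For fugacities $\zeta_j$, positive for arcs and non-negative for points, define
\begin{equation}
\Theta_d(t)=\sum_{q\in\Lambda_d}\zeta^q\exp\Big(-\frac\beta2\,q\cdot Qq+t\cdot q\Big),\qquad \zeta^q=\prod_j\zeta_j^{q_j},\quad 0^0=1 .
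\end{equation}

\begin{theorem}\label{main}
Let $\beta>0$ and assume {\rm(A1)} and {\rm(A2)}. Every sequence of integers $N\to\infty$ has a subsequence along which the following holds. There are vectors $k^N\in\Z^s$ with $\one\cdot k^N=N$, numbers $\lambda_N>0$, linear functionals $M_N$, and fugacities $\zeta$ independent of $N$, such that for all $d\in\Z$, all $q\in\Lambda_d$ and all test functions $f$,
\begin{align}
P_{N+d}(k=k^N+q)&\longrightarrow\frac{\zeta^q\,e^{-\frac\beta2q\cdot Qq}}{\Theta_d(0)},\label{law}\\
e^{-M_N(f)}\,\frac{Z_{N+d}[f]}{Z_N\lambda_N^{d}}&\longrightarrow e^{B(f,f)/2\beta}\;\frac{\Theta_d(\omega(f))}{\Theta_0(0)}.\label{master}
\end{align}
\end{theorem}

The limits in (\ref{law}) sum to one, so the convergence holds in total variation. The hypotheses are verified in appendix B in the following situation.

\begin{corollary}\label{analytic}
Let $\mathcal X$ be $\R$ or $[0,\infty)$, and let $w_N=|x|^ae^{-\beta NV_N/2}dx$ on $\mathcal X$, with $a>-1$. Suppose that $V$ is real analytic on an open set containing $\mathcal X$, that $V_N\to V$ in $C^2$ on compact subsets of $\mathcal X$, and that $\inf_NV_N(x)/\log|x|\to\infty$ as $|x|\to\infty$. Then Theorem \ref{main} applies. Here $\mu$ is the equilibrium measure of $V$, and $\sigma$ is the set on which $V(x)-2\int\log|x-y|\,\mu(dy)$ is minimal.
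\end{corollary}

No rate is required in $V_N\to V$, so double-scaling limits are included.

\section{The Loop Equation}

The loop equation will be combined with bounds that are uniform in the weight. Let $\cN(y)$ be the number of eigenvalues to the right of $y$, and let $\Xt(f)$ be $X(f)$ minus its mean. For $\im z>0$ put
\[
\|f\|_z=\sup_x\,|f'(x)|\,\frac{|x-z|^2}{2\im z}.
\]

\begin{lemma}\label{comp}
Let $w$ be any weight with $0<Z_n<\infty$. The constant $C$ depends only on $\beta$.

{\rm(a)} For every test function $f$, every $y\in\R$ and every $z$ with $\im z>0$,
\[
|\E_n^f\cN(y)-\E_n\cN(y)|\le C(1+\|f\|_z),\qquad \log\E_ne^{\Xt(f)}\le C(\|f\|_z+\|f\|_z^2).
\]

{\rm(b)} If $w$ is carried by an interval of length $D$, then $Z_{n+2}Z_n\le D^\beta Z_{n+1}^2$. If also $Z_{n+1}>0$, then $\cN(y)$ under $P_{n+1}$ lies stochastically between $\cN(y)$ and $\cN(y)+1$ under $P_n$.
\end{lemma}

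The proof is in appendix A. Applying (a) to $\pm f/\|f\|_z$ gives
\begin{equation}\label{mom}
\|\Xt(f)\|_{L^r}\le C_r\|f\|_z,\qquad r<\infty,
\end{equation}
which extends to complex $f$.

By (A1) and a diagonal argument there are $\delta_N\to0$ such that, for each $d$, the $\delta_N$-neighbourhood of $\sigma$ contains all eigenvalues with probability tending to one. By Lemma \ref{comp}(a) and the Cauchy--Schwarz inequality the same holds under $P^f_{N+d}$. Restricting $w_N$ to this neighbourhood therefore multiplies $Z_{N+d}[f]$ by $1+o(1)$. \emph{This restriction is made for the whole proof.} All weights then live in a fixed compact interval $I$, and any function in $C^1(I)$ can be extended to a test function of compact support. Moreover $k_j=X(\chi_j)$, where $\chi_j\in C_c^\infty(\R)$ equals one near $\sigma_j$ and zero near the other components.

Let $k^N$ be a most probable value of $k$ under $P_N$. By Lemma \ref{comp} its probability is bounded below, and $k-k^N$ has bounded exponential moments of every order under each $P_{N+d}$. Put
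\[
\Phi_n(t)=\E_ne^{t\cdot(k-k^N)},\qquad t\in\R^s .
\]
For each $d$ the convex functions $\log\Phi_{N+d}$ are locally bounded, hence locally Lipschitz, uniformly in $N$.

Write $\nu$ for the one-point measure of an ensemble, so that $\E X(g)=\int g\,d\nu$. Suppose that a second ensemble, marked by a star, differs from the first by a fixed tilt $f$ and by a fixed number of eigenvalues. By Lemma \ref{comp} the function $h_N(x)=(\nu_*-\nu)((x,\infty))$ is bounded, independently of $N$ and of the common weight. Consequently
\begin{equation}\label{BV}
\Big|\int g\,d(\nu_*-\nu)\Big|\le C\Big(\sup_I|g|+\int_I|g'|\Big).
\end{equation}
In particular $\nu/N\to\mu$ for each of the ensembles $P^f_{N+d}$.

For $\psi\in C_c^\infty(\Omega)$ let $K_\psi(x,y)=(\psi(x)-\psi(y))/(x-y)$ and
\[
\cA_\psi=\frac\beta2\sum_{l,m}K_\psi(x_l,x_m)+X\Big(\big(1-\tfrac\beta2\big)\psi'+f'\psi-\tfrac\beta2NV_N'\psi\Big).
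\]
The substitution $x_l\to x_l+\epsilon\psi(x_l)$ moves only points of $\Omega$. Differentiating at $\epsilon=0$ gives the loop equation
\begin{equation}\label{loop}
\E^f_n\Big[\cA_\psi\,\mathcal O+\sum_l\psi(x_l)\,\partial_l\mathcal O\Big]=0
\end{equation}
for Lipschitz observables $\mathcal O$. Write $K_\psi(x,y)=\int_0^1\psi'(rx+(1-r)y)\,dr$ and insert the Fourier integral of $\psi$. Then (\ref{mom}) gives, for any weight on $I$ and any $\psi\in C_c^\infty(\R)$,
\begin{equation}\label{quad}
\Big\|\iint K_\psi\,d\Xt\,d\Xt\Big\|_{L^2}\le C\int(1+|\xi|)^3|\hat\psi(\xi)|\,d\xi .
\end{equation}

The linearization of the loop equation involves
\[
\Xi\psi(x)=\int K_\psi(x,y)\,\mu(dy)-\tfrac12V'(x)\psi(x)=-\,\mathrm{p.v.}\!\int\frac{\rho(y)\psi(y)}{x-y}\,dy ,
\]
where (A2) was used. Thus $(\Xi\psi)'=-\cL(\rho\psi)$, with $\cL$ the Fourier multiplier $\pi|\xi|$. The first expression shows that $\Xi\psi\in H^1(\R)$. Inverting the Hilbert transform gives $\rho\in H^1_{\rm loc}(\Omega)$. Since $\rho>0$, every $\varphi\in H^1$ with compact support in $\Omega$ is an $H^1$-limit of functions $\rho\psi$ with a common compact support. In such a limit $\cL(\rho\psi)\to\cL\varphi$ in $L^2$ and in $L^1$.

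The next statement is proved by tilting the measure, following Johansson \cite{Joh}. The bound on $h_N$ takes the place of the inversion of $\Xi$ at the edges and at the critical points. Put
\[
f^\circ=f-\omega(f)\cdot\chi,\qquad M_N(f)=\E_NX(f^\circ)+\omega(f)\cdot k^N .
\]

\begin{proposition}\label{gauss}
For each $d$, uniformly for $f$ in compact subsets of $C^1(I)$,
\begin{equation}\label{fact}
\E_{N+d}\,e^{X(f)}=(1+o(1))\,e^{M_N(f)+B(f,f)/2\beta}\,\Phi_{N+d}(\omega(f)).
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu$ and $\nu_*$ belong to $P_N$ and $P_{N+d}^f$. Subtract their loop equations with $\mathcal O=1$. By (\ref{BV}) and (\ref{quad}),
\[
\beta\int(\Xi_N\psi)'\,h_N\,dx+\frac1N\int f'\psi\,d\nu_*=O(1/N),
\]
where $\Xi_N$ is defined with $(\nu+\nu_*)/2N$ and $V_N$ in place of $\mu$ and $V$. The function $(\Xi_N\psi)'$ is $O(x^{-2})$ and converges locally uniformly to $(\Xi\psi)'$. Take a subsequence along which $h_N\to h$ weakly-$*$ in $L^\infty$ and $\E^f_{N+d}k-\E_Nk\to\kappa\in\R^s$. Then
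\[
\beta\int h\,\cL\varphi\,dx=\int f'\varphi\,dx
\]
for $\varphi=\rho\psi$, and by approximation for all $\varphi\in C_c^\infty(\Omega)$. In other words $\beta\cL h=f'$ on $\Omega$.

For a bounded function $h$ let $H(x+\ii\eta)$ be its Poisson integral at height $|\eta|$. In the sense of distributions $\Delta H=-\frac2\pi(\cL h)(x)\,\delta(\eta)$. It follows that the bounded function
\[
h_f(x)=\pi^{-2}\int_{\sigma^\circ}\mathcal G(x,y)f'(y)\,dy
\]
satisfies $\cL h_f=f'$ on $\sigma^\circ$ and vanishes off $\sigma$. The functions $u_j(x)=\omega_j((x,\infty))$ satisfy $\cL u_j=0$ on $\sigma^\circ$, because the potential of $\omega_j$ is constant on the arcs. Off $\sigma$ one has $h=\sum_j\kappa_ju_j$.

Hence $h-h_f/\beta-\sum_j\kappa_ju_j$ is bounded, vanishes off $\sigma$, and is annihilated by $\cL$ on $\Omega$. Its Poisson integral is bounded and harmonic in $\C\setminus(\R\setminus\Omega)$. It tends to zero at every boundary point outside the set $\sigma\setminus\Omega$, which has capacity zero. By the extended maximum principle \cite[Theorem 3.6.9]{Rans} it vanishes. So for every $g\in C^1(I)$ with $\omega(g)=0$, along the full sequence,
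\[
\E^f_{N+d}X(g)-\E_NX(g)\longrightarrow B(f,g)/\beta .
\]

Apply this with $g=f^\circ$ and with the tilt $rf^\circ+\omega(f)\cdot\chi$. The limit is $rB(f,f)/\beta$, since $\chi_j'=0$ on $\sigma$. Integration over $0\le r\le1$, with dominated convergence from (\ref{BV}), gives (\ref{fact}). By (\ref{BV}) the logarithm of the ratio of the two sides is Lipschitz on bounded subsets of $C^1(I)$, uniformly in $N$. This gives the uniformity.
\end{proof}

The functions $\Phi_n$ are left free by this argument, because the $u_j$ are zero modes of the linearized loop equation. They are determined in the next two sections.

\section{Adding an eigenvalue to an arc}

Fix an arc $\sigma_j$. For $n=N+d$ and $t\in\R^s$ write $P_{n,t}=P_n^{t\cdot\chi}$ and
\begin{equation}
\cR(n,t)=\frac{Z_{n+1}\,\Phi_{n+1}(t)}{e^{t_j}\,Z_n\,\Phi_n(t-\beta Qe_j)} .
\end{equation}

\begin{proposition}\label{insert}
For all fixed $d$ and $t$ one has $\cR(N+d,t)/\cR(N,0)\to1$.
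\end{proposition}

It suffices to compare two ensembles $P=P_{n,t}$ and $P_*$ of this form which differ only in $t$, or only by one unit in $n$. Choose a compact interval $J\subset\Omega\cap\sigma_j$ of positive length. Throughout this section $z=y+\ii\eta$ with $y\in J$ and $0\le\eta\le1$. Define
\[
\ell_z(x)=\log|z-x|,\qquad\Gamma(z)=\E\,e^{\beta X(\ell_z)},\qquad R(z)=\log\frac{\Gamma_*(z)}{\Gamma(z)} ,
\]
and let $P^z$ be $P$ tilted by $\beta\ell_z$. Let $\varrho(y)$ be the one-point density of $P_{n+1,t}$. Fixing one of the $n+1$ eigenvalues at $y$ gives the exact identity
\begin{equation}\label{widom}
\varrho(y)\,\cR(n,t)=e^{-\beta NV_N(y)/2}\;\Gamma(y)\,\frac{\Phi_n(t)}{\Phi_n(t-\beta Qe_j)} .
\end{equation}
Proposition \ref{gauss} computes $R(z)$ for fixed $\eta>0$. The task is to pass to $\eta=0$.

\subsection{Intermediate distances}

Put $S=\sum_l1/(z-x_l)$.

\begin{lemma}\label{meso}
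There are constants $C$ and $K_0\ge1$ such that, for large $N$ and all $y\in J$,
\begin{align}
\|S\|_{L^4(P^z)}&\le CN&&\text{if }1/N\le\eta\le1,\label{Sbound}\\
|\partial_\eta R(z)|&\le C\log\frac e\eta+\frac C{N\eta^2}&&\text{if }K_0/N\le\eta\le1.\label{dR}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar\nu$ be the one-point measure of $P^z$ divided by $N$. For $\eta\le\eta'\le2\eta$ one has $\|\ell_{y+\ii\eta}-\ell_{y+\ii\eta'}\|_{y+\ii\eta}\le1$. So $O(\log N)$ applications of Lemma \ref{comp}(a) lead from $P$ to $P^z$. Hence $\bar\nu\to\mu$ weakly, uniformly for $y\in J$ and $\eta\ge1/N$.

Take $\phi\in C_c^\infty(\Omega\cap\sigma_j)$ equal to one near $J$. Put
\[
\psi(x)=\frac{\phi(x)}{z-x},\qquad\psi_1(x)=\frac{1-\phi(x)}{z-x}.
\]
All derivatives of $\psi_1$ are bounded uniformly in $z$, and $\psi_1$ may be cut off outside $I$. Since $t\cdot\chi$ is constant near $\sigma_j$, the ensemble $P^z$ has
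\begin{equation}\label{Az}
\tfrac2\beta\cA_\psi=S^2-NV_N'(y)S-\sum_{l,m}K_{\psi_1}(x_l,x_m)-NX(b_1)+X(b_2),
\end{equation}
where
\[
b_1(x)=\frac{V_N'(x)\phi(x)-V_N'(y)}{z-x},\qquad b_2(x)=\Big(\frac2\beta-1\Big)\psi'(x)+\frac{2(x-y)}{|z-x|^2}\,\psi(x).
\]
On $I$ these functions satisfy
\[
|b_1|\le C,\quad|b_1'|\le C|z-x|^{-1},\quad|b_2|\le C|z-x|^{-2},\quad|b_2'|\le C|z-x|^{-3}.
\]
By (\ref{mom}) the fluctuation of $S$ is $O(1/\eta)$ in $L^4$. Set $F=N^{-1}\E^zS-V_N'(y)/2$. The equation $\E^z\cA_\psi=0$ and (\ref{quad}) give
\begin{equation}\label{F2}
F^2=\Big[\frac{V_N'(y)^2}4+\iint K_{\psi_1}d\bar\nu\,d\bar\nu+\int b_1\,d\bar\nu\Big]-\frac1N\int b_2\,d\bar\nu+O\Big(\frac1{N^2\eta^2}\Big).
\end{equation}

The bracket differs by $o(1)$, uniformly in $z$, from the same expression formed with $\mu$ and $V$. To see this for $b_1$, cut out a short interval around $y$, which has small mass; outside it the functions $b_1$ are equicontinuous. Letting $N\to\infty$ at fixed $z$ identifies the limiting expression as $F_\infty^2$, where
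\[
F_\infty=\int\frac{\mu(dx)}{z-x}-\frac{V'(y)}2 .
\]
Since $\rho>0$ near $J$, there is $c>0$ with $\im F_\infty\le-c$ for all $z$ considered. Also $\int|z-x|^{-2}d\bar\nu=|\im F|/\eta$. Therefore
\[
|F^2-F_\infty^2|\le o(1)+\frac{C|F|}{N\eta}+\frac C{N^2\eta^2}.
\]
The bracket, and hence $F_\infty$, is bounded. So $F$ is bounded for $N\eta\ge1$, which proves (\ref{Sbound}). If $N\eta\ge K_0$ with $K_0$ large, then $F$ lies within $c/2$ of $F_\infty$ or of $-F_\infty$. The second case is excluded by $\im F<0$. Thus $\im F\le-c/2$. The same holds for $F_*$, and so $|F+F_*|\ge c$.

Now subtract the equations (\ref{F2}) for $P^z$ and $P_*^z$. The bound (\ref{BV}) applies to this pair, because its constant does not depend on the common weight. It yields
\[
c\,|F_*-F|\le|F_*^2-F^2|\le\frac CN\log\frac e\eta+\frac C{N^2\eta^2}.
\]
Finally $\partial_\eta\log\Gamma(z)=-\beta N\im F$, which gives (\ref{dR}).
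\end{proof}

\subsection{Microscopic distances}

For $\eta$ of order $1/N$ the bound (\ref{dR}) is no longer useful. It is replaced by the following lemma, which is proved in appendix A. It says that monotone observables centred at $y$ react to a perturbation only if $\cN(y)$ is concentrated.

\begin{lemma}\label{insens}
Let $P$ be an ensemble with any weight on $I$. Let $P_*$ be either $P^f$ with $\|f\|_\ii\le A$, or the ensemble with the same weight and one eigenvalue more or less. Let $a:\R\to[0,1]$ be non-increasing on $(-\infty,y]$ and non-decreasing on $(y,\infty)$, and let $G=\prod_la(x_l)$. Then
\[
|\E_*G-\E G|\le C\Big(\max_mP(\cN(y)=m)\Big)^{2/3},
\]
where $C$ depends only on $\beta$, $I$ and $A$.
\end{lemma}

\begin{lemma}\label{micro}
Fix $K\ge1$ and $\delta>0$. Then $R(y)-R(y+\ii K/N)\to0$ uniformly on
\[
J_N=\{y\in J:\ \max(\varrho(y),\varrho_*(y))\ge\delta N\}.
\]
\end{lemma}

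\begin{proof}
The roles of $P$ and $P_*$ are symmetric, so assume $\varrho(y)\ge\delta N$. Put $\eta=K/N$ and
\[
G=\prod_l\frac{|y-x_l|^\beta}{|z-x_l|^\beta}.
\]
Then $R(y)-R(z)=\log(\E_*^zG/\E^zG)$, and $G$ has the form required in Lemma \ref{insens}. It is enough to show that $\E^zG$ is bounded below and that $\max_mP^z(\cN(y)=m)\to0$.

\emph{Step 1: $\E^z[-\log G]\le C_K$.} Let $\psi$ be as in the previous proof and put
\[
\psi_0=-\eta\im\psi=\frac{\eta^2\phi(x)}{|z-x|^2}.
\]
By (\ref{Sbound}) each term of (\ref{Az}) is $O(N^2)$ in $L^2(P^z)$. Hence $\|\cA_{\psi_0}\|_{L^2}\le CKN$.

Let $U=(y-\eta,y+\eta)$. On $U$ one has $\frac12\le\psi_0\le1$, and $U$ contains at most $2\eta|S|$ eigenvalues. For $M>0$ put $\lambda(x)=\min\{M,\log(1+\eta^2/(x-y)^2)\}$. Let $g$ be the Lipschitz function which vanishes off $U$ and satisfies
\[
\psi_0\,g'=\eta^{-1}(\lambda-c_0)\quad\text{on }U,
\]
where the constant $c_0$ is fixed by $\int_Ug'=0$. Both $c_0$ and $g$ are bounded by absolute constants. The loop equation with $\mathcal O=X(g)$ gives
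\[
\E^z\sum_{x_l\in U}(\lambda(x_l)-c_0)=-\eta\,\E^z[\cA_{\psi_0}X(g)]\le\eta\cdot CKN\cdot C\eta\|S\|_{L^2}\le CK^3 .
\]
The eigenvalues outside $U$ contribute at most $2\eta|S|$ to $X(\lambda)$. As $M\to\infty$, the sum $\frac\beta2X(\lambda)$ increases to $-\log G$. This proves the claim. By Jensen's inequality $\E^zG\ge e^{-C_K}$.

\emph{Step 2: a single eigenvalue is spread over many spacings.} Let $p_m$ be the density on $\Omega$ of the $(m+1)$-th largest eigenvalue $\xi_m$ under $P_{n+1,t}$. It is continuous and equals
\begin{equation}\label{pm}
p_m(y)=\varrho(y)\,P^y(\cN(y)=m).
\end{equation}
The claim is that $\sup_m\sup_Jp_m=o(N)$. The argument is of the Mermin--Wagner type \cite{Mermin}.

In this step expectations refer to $P_{n+1,t}$, and $\psi$ is any fixed real function in $C_c^\infty(\Omega)$. Use (\ref{loop}) with $\mathcal O=g(\xi_m)$, and let $g$ tend to the unit step at $y$. This gives
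\[
|\psi(y)|\,p_m(y)\le\E|\cA_\psi|\qquad\text{for all $m$ and $y$}.
\]
The variable $\cA_\psi$ has mean zero. By (\ref{mom}) and (\ref{quad}), $\cA_\psi/N=\beta\Xt(\Xi\psi)+o(1)$ in $L^2$. The loop equation with $\mathcal O=\Xt(\Xi\psi)$ then shows
\[
\beta\,\E\,\Xt(\Xi\psi)^2\longrightarrow-\int\rho\psi\,(\Xi\psi)'=\int\varphi\,\cL\varphi,\qquad\varphi=\rho\psi .
\]
Hence
\[
\limsup_N\ \sup_{m,y}\ \frac{|\varphi(y)|\,p_m(y)}{N\rho(y)}\le\Big(\beta\int\varphi\,\cL\varphi\Big)^{1/2}.
\]
For $y_0\in J$, small $r$ and large $L$, consider the function $\min\{1,L^{-1}\log^+(r/|x-y_0|)\}$. It equals one near $y_0$. Its energy $\int\varphi\cL\varphi$ is $O(1/L)$, since its radial extension to the half-plane has Dirichlet integral $\pi/L$. It can be approximated in $H^1$, hence also uniformly, by functions $\rho\psi$. Finitely many such neighbourhoods cover $J$, and $L\to\infty$ proves the claim.

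\emph{Step 3.} One has $dP^y=G\,dP^z/\E^zG$ and $\E^zG\le1$. By Step 1 and (\ref{pm}), for every $M>0$,
\[
P^z(\cN(y)=m)\le P^z(G<e^{-M})+e^MP^y(\cN(y)=m)\le\frac{C_K}M+\frac{e^Mp_m(y)}{\delta N}.
\]
Let $N\to\infty$, using Step 2, and then $M\to\infty$. Lemma \ref{insens}, applied to $P^z$ and $P_*^z$, completes the proof.
\end{proof}

\subsection{The recursion for the partition functions}

\begin{proof}[Proof of Proposition \ref{insert}]
Integrate (\ref{dR}) from $K/N$ to a fixed $\epsilon$, add Lemma \ref{micro}, and let $K\to\infty$. This gives
\begin{equation}\label{Rcont}
\limsup_N\ \sup_{y\in J_N}|R(y)-R(y+\ii\epsilon)|\le C\epsilon\log(e/\epsilon).
\end{equation}
For $z=y+\ii\epsilon$, Proposition \ref{gauss} gives, uniformly in $y\in J$,
\[
\Gamma(z)=(1+o(1))\,e^{\beta M_N(\ell_z)+\beta B(\ell_z,\ell_z)/2}\;\frac{\Phi_n(t+\beta\omega(\ell_z))}{\Phi_n(t)} .
\]
The exponential factor is the same for $P$ and $P_*$. As $\epsilon\to0$ one has $\omega(\ell_z)\to-Qe_j$ uniformly on $J$, and $\log\Phi_n$ is locally Lipschitz uniformly in $N$. Together with (\ref{widom}) and (\ref{Rcont}) this shows
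\[
\frac{\varrho_*(y)\,\cR_*}{\varrho(y)\,\cR}\longrightarrow1\qquad\text{uniformly on }J_N .
\]
By the law of large numbers and the definition of $J_N$, the integrals of $\varrho/N$ and $\varrho_*/N$ over $J_N$ both lie within $\delta|J|+o(1)$ of $\mu(J)>0$. Since $\delta$ is arbitrary, $\cR_*/\cR\to1$.
\end{proof}

Let $Z(k)=Z_nP_n(k)$, with $n=\one\cdot k$, be the partition function at fixed filling numbers, and put $\lambda_N=Z_{N+1}/Z_N$. Proposition \ref{insert} at $t=0$ shows that $Z_{N+d}/(Z_N\lambda_N^d)$ is bounded above and below for each $d$. Pass to a subsequence along which all the limits
\begin{equation}
\cZ(q)=\lim\frac{Z(k^N+q)}{Z_N\,\lambda_N^{\one\cdot q}},\qquad q\in\Z^s,
\end{equation}
exist. They are finite, and $\cZ(0)>0$. Because of the bounds on exponential moments, the limit commutes with sums against $e^{t\cdot q}$ over $\one\cdot q=d$. Proposition \ref{insert} becomes
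\[
\sum_{\one\cdot q=d+1}\cZ(q)\,e^{t\cdot q}=\alpha_j\,e^{t_j}\sum_{\one\cdot q=d}\cZ(q)\,e^{(t-\beta Qe_j)\cdot q},
\]
where $\alpha_j=\lim1/\Phi_N(-\beta Qe_j)\in(0,\infty)$. Comparing coefficients gives, for every arc $\sigma_j$ and all $q\in\Z^s$,
\begin{equation}\label{recarc}
\cZ(q+e_j)=\alpha_j\,e^{-\beta(Qq)_j}\,\cZ(q).
\end{equation}

\section{Shrinking arcs}

Now let $\sigma_j=\{c\}$ be a point, and let $U=[c-\delta_N,c+\delta_N]$. The number of eigenvalues in $U$ may diverge, and nothing is known about the weight there. The other eigenvalues create on $U$ the potential
\[
\phi(y)=\sum_{x_l\notin U}\log|y-x_l| .
\]
Write $\phi=\bar\phi+D$ with $\bar\phi=\E_N\phi$. Let $z_m(\phi)$ be the partition function of $m$ eigenvalues in $U$ with the weight $e^{\beta\phi}w_N$. Put
\[
a_m=z_{m+1}(\bar\phi)/z_m(\bar\phi),
\]
with $a_m=\infty$ for $m<0$, and $a_m=0$ if $z_m=0$ for an $m\ge0$. By Lemma \ref{comp}(b),
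\begin{equation}\label{concave}
a_{m+1}\le(2\delta_N)^\beta a_m .
\end{equation}
Along a further subsequence the limits $A_r=\lim a_{k_j^N+r}/\lambda_N\in[0,\infty]$ exist for all $r\in\Z$.

\begin{lemma}\label{point}
There are $r_j\in\{-1,0\}$ and $\alpha_j\in[0,\infty)$ with the following properties. One has $\cZ(q)=0$ unless $q_j\in\{r_j,r_j+1\}$, and {\rm(\ref{recarc})} holds whenever $q_j=r_j$.
\end{lemma}

\begin{proof}
Suppose $0<a_m<\infty$, and differentiate $\log(z_{m+1}/z_m)$ along $\bar\phi+uD$, $0\le u\le1$. The derivative is $\beta$ times the difference of the means of $X(D)$ with $m+1$ and with $m$ eigenvalues. By Lemma \ref{comp}(b) this difference equals $D(c-\delta_N)+\int_UD'h$ with $0\le h\le1$. Hence
\begin{equation}\label{ratio}
\frac{z_{m+1}(\phi)}{z_m(\phi)}=a_m\,e^{\beta D(c)+\varepsilon},\qquad|\varepsilon|\le\beta\int_U|D'(y)|\,dy .
\end{equation}
Each $D'(y)$ is of the form $X(g_y)-\E_NX(g_y)$ with $g_y$ bounded in $C^1(I)$. By Lemma \ref{comp} and Jensen's inequality, $e^{\pm\varepsilon}\to1$ in every $L^p(P_{N+d})$, $p<\infty$.

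Similarly $D(c)=X(g)-\E_NX(g)$, where $g$ vanishes near $c$ and equals $\log|c-x|$ near the other components. For $i\ne j$ one has $\omega_i(g)=-Q_{ji}$. Let $n=N+\one\cdot q$ and $m=k_j^N+q_j$. Integrating first over the eigenvalues in $U$ gives
\[
Z(k^N+q+e_j)=a_m\,Z_n\,\E_n\big[e^{\beta D(c)+\varepsilon}\,;\ k=k^N+q\big].
\]
The left side vanishes if $a_m=0$. The expectation is evaluated by applying Proposition \ref{gauss} to $\beta g+t\cdot\chi$ and comparing coefficients in $t$. The result is
\begin{equation}\label{up}
\cZ(q+e_j)=A_{q_j}\,C_{q_j}\,e^{-\beta(Qq)_j}\,\cZ(q)\qquad\text{if }A_{q_j}<\infty ,
\end{equation}
where $C_{q_j}\in(0,\infty)$ depends on $q$ only through $q_j$. Recall here that $Q_{jj}=0$. Using (\ref{ratio}) in the opposite direction gives $Z(k^N+q)\le CZ_{n+1}/a_m$. So
\begin{equation}\label{down}
\cZ(q)=0\qquad\text{if }A_{q_j}=\infty .
\end{equation}

If $A_r<\infty$, then $A_{r'}=0$ for all $r'>r$ by (\ref{concave}). In that case (\ref{up}) shows that $\cZ(q)=0$ for $q_j\ge r+2$. Since $\cZ(0)>0$, it follows that $A_r=\infty$ for $r\le-2$, while $A_0<\infty$ by (\ref{down}). Take for $r_j$ the least $r$ with $A_r<\infty$.
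\end{proof}

\section{The multi-arc solution}

\begin{proof}[Proof of Theorem \ref{main}]
Choose an arc $\sigma_i$. Replace $k^N$ by $k^N+\sum_jr_j(e_j-e_i)$, with the sum over the points, and adjust $M_N$ and $\Phi_n$ accordingly. This translates $q$ and multiplies the constants $\alpha_j$ by positive factors. By Lemma \ref{point}, $\cZ$ now vanishes outside $\bigcup_d\Lambda_d$.

Every element of this set is reached from $0$ by steps $\pm e_j$ for arcs, and by steps $+e_j$ from $q_j=0$ for points. The recursion (\ref{recarc}) holds for each such step. As $Q$ is symmetric, its solution is
\[
\cZ(q)=\cZ(0)\,\zeta^q\,e^{-\frac\beta2q\cdot Qq},\qquad\zeta_j=\alpha_j\,e^{\beta Q_{jj}/2}.
\]
The sum of $\cZ$ over $\Lambda_0$ is one, so $\cZ(0)=1/\Theta_0(0)$. This proves (\ref{law}). Inserting it into Proposition \ref{gauss} gives (\ref{master}).
\end{proof}

Convergence of the Laplace transforms implies convergence of the cumulants. This gives all connected multi-loop correlators.

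\begin{corollary}
Assume {\rm(A1)} and {\rm(A2)}. Along the subsequence of Theorem \ref{main}, for $r\ge2$ and test functions $f_1,\dots,f_r$, the joint cumulant of $X(f_1),\dots,X(f_r)$ under $P_N$ converges to
\begin{equation}\label{corr}
\frac{\delta_{r,2}}\beta\,B(f_1,f_2)+\prod_{l=1}^r\big(\omega(f_l)\cdot\nabla_t\big)\,\log\Theta_0(t)\Big|_{t=0}.
\end{equation}
\end{corollary}

Suppose for the rest of this section that all components of $\sigma$ are arcs. The fugacities can then be replaced by a phase. Let $\varpi_j$ be the mass of $\sigma_j$ under the equilibrium measure of the set $\sigma$ without external field. Then $\one\cdot\varpi=1$ and $Q\varpi=-\log\capa(\sigma)\,\one$. For $x\in\R^s$ with $\one\cdot x\in\Z$ put
\begin{equation}
\vartheta(x)=\sum_{q\in\Z^s,\ \one\cdot q=\one\cdot x}\exp\Big(-\frac\beta2(q-x)\cdot Q(q-x)\Big).
\end{equation}
This function is $\Z^s$-periodic. There is a unique $v\in\R^s$ with $\one\cdot v=0$ such that $\beta Qv-\log\zeta$ is a multiple of $\one$. Write $q=d\varpi+q'$ and complete the square in $q'$. This gives
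\begin{equation}\label{Thd}
\Theta_d(0)=e^{\frac\beta2v\cdot Qv+d\,\varpi\cdot\log\zeta}\;\capa(\sigma)^{\beta d^2/2}\;\vartheta(v+d\varpi).
\end{equation}
The law (\ref{law}) is the discrete Gaussian with centre $v+d\varpi$. So each additional eigenvalue moves the centre by $\varpi$, whatever the potential.

The limits (\ref{corr}) depend only on $\beta$, on $\sigma$, and on $v$ modulo $\Lambda_0$. Changing $V_N$ by $-2t\cdot\chi/(\beta N)$ preserves the hypotheses and multiplies $\zeta_j$ by $e^{t_j}$, so every $v$ occurs. Consequently a hermitian and a complex model which satisfy (A1) and (A2) with the same arcs have the same family of limiting correlators, once such $O(1/N)$ changes are allowed. This is the equivalence of classes proposed in \cite{Ak97}, with the phase included and with critical points admitted.

The planar two-loop correlator of \cite{Ak96,Ak97} has no phase. It corresponds to the average of (\ref{corr}) over $v$. Indeed, the derivatives of the periodic function $\log\vartheta$ average to zero. What remains of the second term is the covariance $(\beta Q)^{-1}$ of continuous filling numbers at equal chemical potentials.

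\section{The string susceptibility}

In \cite{Ak97} the string susceptibility is $U(T)=d^2(T^2F_0)/dT^2$, where $F_0$ is the planar free energy of the potential $V/T$. Since $T=n/N$, its version at finite $N$ is the second difference of $\log Z_n$ at fixed weight, up to an additive constant. For $\beta=2$ the ratio $Z_{n+1}Z_{n-1}/Z_n^2$ is the recursion coefficient of the monic orthogonal polynomials. Equations (\ref{master}) and (\ref{Thd}) give its behaviour for all $\beta$.

\begin{corollary}
Assume {\rm(A1)} and {\rm(A2)}, and let $n=N+d$. Along the subsequence of Theorem \ref{main},
\[
\frac{Z_{n+1}Z_{n-1}}{Z_n^2}\longrightarrow\frac{\Theta_{d+1}(0)\,\Theta_{d-1}(0)}{\Theta_d(0)^2}.
\]
If all components of $\sigma$ are arcs, the limit equals
\begin{equation}\label{susc}
\capa(\sigma)^\beta\;\frac{\vartheta(v+(d+1)\varpi)\,\vartheta(v+(d-1)\varpi)}{\vartheta(v+d\varpi)^2}.
\end{equation}
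If $\sigma=[a,b]$, the full sequence converges to $((b-a)/4)^\beta$.
\end{corollary}

Thus the ratio is asymptotically quasi-periodic in $d$. The mean over $d$ of the logarithm of (\ref{susc}) is $\beta\log\capa(\sigma)$. For $\beta=2$ and $\sigma=[0,x^2]$ this agrees with the one-arc formula $dU/dT=(2/x^2)\,dx^2/dT$ of \cite{Ak97}.

For two arcs everything is elliptic. Let $\sigma=[a_4,a_3]\cup[a_2,a_1]$. The Cauchy transform of $\omega_1-\omega_2$ is a constant times $\prod_l(z-a_l)^{-1/2}$. Its energy $\tau$ is $\pi$ times the ratio of the integrals of $\prod_l|x-a_l|^{-1/2}$ over the gap and over one arc. In terms of complete elliptic integrals,
\begin{equation}
\tau=\pi\,\frac{K(\varkappa)}{K(\varkappa')},\qquad\varkappa^2=1-\varkappa'^2=\frac{(a_2-a_3)(a_1-a_4)}{(a_1-a_3)(a_2-a_4)} .
\end{equation}
For the complex model one takes $a_4=0$ and $a_l=x_l^2$, and $\varkappa$ is the modulus used in \cite{Ak97}. The limiting probability of $k_1=k_1^N+m$ under $P_N$ is proportional to $\exp(-\beta\tau(m-v_1)^2/2)$.

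If the weights are even and $\sigma=[-b,-a]\cup[a,b]$, then $k_1$ is symmetric about $N/2$, and this fixes the phase. Under (A1) and (A2), whatever singularities the arcs carry,
\begin{equation}
\frac{Z_{N+1}Z_{N-1}}{Z_N^2}=\Big(\frac{b^2-a^2}4\Big)^{\beta/2}\left(\frac{\sum_{m\in\Z}e^{-\beta\tau(m+1/2)^2/2}}{\sum_{m\in\Z}e^{-\beta\tau m^2/2}}\right)^{2(-1)^N}+o(1).
\end{equation}
At $\beta=2$ the square of the quotient of sums is $\varkappa'=(b-a)/(b+a)$. One recovers the familiar alternation between $(b-a)^2/4$ and $(b+a)^2/4$.

\section{Conclusions}

Under the hypotheses (A1) and (A2), and in particular for all confining real analytic potentials, the limit points of the filling numbers, the macroscopic correlators and the string susceptibility have been classified for every $\beta>0$. A critical point inside an arc or at its end affects them only through the fugacities. An arc that has shrunk to a point leaves a variable with at most two values, coupled to the other components through $Q$.

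Three questions are not answered. The first is the dependence of the phase on $N$ for a critical potential without symmetry; in the off-critical analytic case it is given in \cite{Shch,BG}. The second is the rate of convergence, together with the corrections in $1/N$. The third concerns the correlators inside the scaling window of a critical point, which are not macroscopic and do depend on the type of the singularity.

\appendix

\section{Derivation of the comparison inequalities}

The FKG inequality is used in the following form \cite{FKG,KR}. Let $p$ be a probability density with respect to a product of $\sigma$-finite measures on $\R^n$, and suppose that $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$. Then coordinatewise increasing functions are positively correlated. In particular, multiplying $p$ by an increasing function and normalizing gives a stochastically larger measure, and a decreasing function gives a smaller one. The condition on $p$ holds for products of functions of one coordinate and of log-concave functions of differences $x_m-x_l$. It is classical that this applies to ordered eigenvalues \cite{KR}, whose density is proportional to $\prod_{l<m}(x_m-x_l)_+^\beta$.

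\begin{proof}[Proof of Lemma \ref{comp}(b)]
Put $A_\xi=\prod_l(x_l-\xi)_+^\beta$ and $B_\xi=\prod_l(\xi-x_l)_+^\beta$. The first is increasing and the second is decreasing. Under $P_{n+1}$, given that the smallest eigenvalue is $\xi$, the others have the law $P_n$ weighted by $A_\xi$. Given that the largest is $\xi$, they have the law $P_n$ weighted by $B_\xi$. This gives the stochastic bounds. It also gives
\[
Z_{n+1}/Z_n=\int\E_nA_\xi\,w(d\xi)=\int\E_nB_\xi\,w(d\xi).
\]
Singling out both extreme eigenvalues and using FKG,
\[
\frac{Z_{n+2}}{Z_n}=\iint_{\xi<\xi'}(\xi'-\xi)^\beta\,\E_n[A_\xi B_{\xi'}]\,w(d\xi)\,w(d\xi')\le D^\beta\Big(\frac{Z_{n+1}}{Z_n}\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{comp}(a)]
Substitute $x=\operatorname{Re}z-\im z\cot(\theta/2)$. The ensemble becomes one on the circle, with interaction $\prod|\sin\frac{\theta_m-\theta_l}2|^\beta$ and some new weight. The function $f$ becomes periodic, with Lipschitz constant $\|f\|_z$. What follows holds for any weight on the circle.

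Configurations are lifted to the universal cover, as for the Frenkel--Kontorova chain \cite{Aubry}. Let
\[
\mathcal C=\{\theta\in\R^n:\theta_1<\dots<\theta_n<\theta_1+2\pi\},\qquad\mathsf s\,\theta=(\theta_2,\dots,\theta_n,\theta_1+2\pi).
\]
Put $T=\sum_l\theta_l$, and for $u\in\R$ put $m_u=\sum_l(\lceil(\theta_l-u)/2\pi\rceil-1)$. Both are increasing functions. The shift $\mathsf s$ raises $T$ by $2\pi$ and $m_u$ by one. The set
\[
\mathcal C_u=\{m_u=0\}=\{u<\theta_1<\dots<\theta_n\le u+2\pi\}
\]
is a fundamental domain for $\mathsf s$. For $u<u'<u+2\pi$ the difference $m_u-m_{u'}$ counts the points in the arc $(u,u']$.

Extend the weight periodically and let $\kappa=\beta/4$. For $c\in\R$ let $\Ph^f_c$ be the probability measure on $\mathcal C$ with density proportional to
\[
e^{-\kappa(T-c)^2/2}\;e^{X(f)}\prod_{l<m}\sin^\beta\frac{\theta_m-\theta_l}2 .
\]
One has $-T^2=\sum_{l<m}(\theta_m-\theta_l)^2-n\sum_l\theta_l^2$, and the function $\beta\log\sin(r/2)+\kappa r^2/2$ is concave on $(0,2\pi)$. So this density satisfies the FKG condition. The shift $\mathsf s$ maps $\Ph_c^f$ to $\Ph^f_{c+2\pi}$. The density of $\Ph^f_{c'}$ with respect to $\Ph_c$ is proportional to $\exp(X(f)+\kappa(c'-c)T)$, which is monotone once $\kappa|c'-c|\ge\|f\|_z$. Put $L=1+\lceil\|f\|_z/2\pi\kappa\rceil$. Then, in the stochastic order,
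\begin{equation}\label{sandwich}
\mathsf s^{-L}\Ph_c\ \preceq\ \Ph^f_{c'}\ \preceq\ \mathsf s^{L}\Ph_c\qquad\text{for all }c,c'\in[0,2\pi).
\end{equation}

To return to $P^f$, represent it on $\mathcal C_u$. Let $\mathsf c$ be $T$ plus an independent centred Gaussian of variance $1/\kappa$. Write $\mathsf c=c_0-2\pi m$ with $c_0\in[0,2\pi)$ and $m\in\Z$. Given $c_0$, the lift $\mathsf s^m\theta$ has the law $\Ph^f_{c_0}$, and $m_u(\mathsf s^m\theta)=m$. So $P^f$ is the projection of a mixture of the measures $\Ph_{c_0}^f$, and (\ref{sandwich}) passes to the mixtures. The mean of each $m_{u'}$ therefore changes by at most $L$ under the tilt, and the mean of $\cN(y)$ by at most $2L$. This is the first inequality. The second follows from
\[
\log\E_ne^{\Xt(f)}=\int_0^1\big(\E_n^{rf}X(f)-\E_nX(f)\big)\,dr\le2L\int|f'|\le4\pi L\|f\|_z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{insens}]
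Keep the notation of the last proof, with $z=\ii$. First let $G_0:\mathcal C_u\to[0,1]$ be increasing. Given $\mathsf c=c$, the configuration has the law $\Ph^f_c$ conditioned on $\mathcal C_u$, which again satisfies the FKG condition. So $\gamma(c)=\E[G_0\,|\,\mathsf c=c]$ is non-decreasing, and
\[
\E^f[G_0\,|\,\mathsf c=c]\le\gamma(c+2\pi L).
\]
By (\ref{sandwich}) applied to $m_u$, the variable $\mathsf c$ under $P^f$ is stochastically smaller than $\mathsf c+2\pi(L+1)$ under $P$. With $\ell=2\pi(2L+1)$ this gives
\[
\E^fG_0-\E G_0\le\E[\gamma(\mathsf c+\ell)-\gamma(\mathsf c)]\le\sup_bP(b\le\mathsf c\le b+\ell),
\]
because the measure $d\gamma$ has mass at most one. The lower bound is analogous. Conditioning on the Gaussian variable yields
\begin{equation}\label{Tconc}
|\E^fG_0-\E G_0|\le\sup_bP(b\le T\le b+\ell).
\end{equation}

Now take $u=\theta(y)$. The order on $(u,u+2\pi]$ runs from $y$ to $+\infty$ and then from $-\infty$ back to $y$. Write $G=G_+G_-$, where $G_+$ collects the factors with $x_l>y$. Then $G_+$ is increasing and $G_-$ is decreasing. So $G=G_+-G_+(1-G_-)$ is a difference of two functions to which (\ref{Tconc}) applies.

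On $\mathcal C_u$ one has $T=X(\theta)+2\pi(n-\cN(y))$, where $\theta(x)\in(0,2\pi)$ is smooth on $I$. By (\ref{mom}) the variance of $X(\theta)$ is bounded. Put $\pi_y=\max_mP(\cN(y)=m)$. Chebyshev's inequality bounds the right side of (\ref{Tconc}) by $C(r^{-2}+r\pi_y)$ for every $r\ge1$. The choice $r=\pi_y^{-1/3}$ proves the lemma for $P_*=P^f$.

In the remaining case the two ensembles are $P_n$ and $P_{n+1}$. By Lemma \ref{comp}(b) their values of $\pi_y$ differ at most by a factor two. Write $P_{n+1}$ on the circle and add to its weight an atom at the point $x=\infty$. If the atom is empty, the law is $P_{n+1}$. If it is occupied, the other $n$ points have the law $P_n$, as the substitution above shows. Choose the mass of the atom so that both cases have probability $\frac12$, and set $a(\infty)=1$. Tilt by a fixed test function $f$ with $f=0$ on $I$ and $f(\infty)=1$. This changes the mean of $G$ by
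\[
\Big(\frac e{1+e}-\frac12\Big)\big(\E_nG-\E_{n+1}G\big).
\]
Apply (\ref{Tconc}) to this ensemble, and bound its right side separately in the two cases as before.
\end{proof}

\section{Real analytic potentials}

This appendix proves Corollary \ref{analytic}. The arguments are standard, and are recalled because the potentials depend on $N$.

For $\mathcal X=\R$ the equilibrium measure of a confining real analytic potential has the following structure \cite{DKM}. There is a real analytic function $\mathsf q\not\equiv0$ such that the density is $\pi^{-1}\sqrt{\max(-\mathsf q,0)}$, and such that $(V'(x)/2-\int\mu(dy)/(x-y))^2=\mathsf q(x)$ off the support. Every point of the compact set $\sigma$ outside the support is therefore a zero of $\mathsf q$. So $\sigma$ has finitely many components, and the density is positive on $\sigma$ except at finitely many points. The case $\mathcal X=[0,\infty)$ reduces to this one by the substitution $x=y^2$, with the potential $V(y^2)/2$. Let $\Omega$ be the set of points $x\ne0$ where the density is positive. On $\Omega$ the factor $|x|^a$ can be absorbed into $V_N$. This gives (A2).

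For (A1), choose $A$ so that $|x|^a(1+x^2)^{-A}dx$ is a finite measure. With respect to its $n$-fold product, the density of $P_n$ is proportional to $\exp(-\frac\beta2\sum_{l\ne m}H_N(x_l,x_m))$, where
\[
H_N(x,y)=-\log|x-y|+\tfrac12W_N(x)+\tfrac12W_N(y),\qquad W_N=\frac{NV_N-\frac{2A}\beta\log(1+x^2)}{n-1}.
\]
Let $H$ be the same kernel formed with $V$. By the growth assumption $\min(H_N,M)\to\min(H,M)$ uniformly, for each $M$. The usual large deviation argument \cite[Theorem 2.6.1]{AGZ} uses these truncated kernels for the upper bound, and compactly supported trial measures for the lower bound on $Z_n$. It therefore applies. The empirical measure leaves any given weak neighbourhood of $\mu$ with probability at most $e^{-cN^2}$. The same holds for the ensemble $\check P$ of $n-1$ eigenvalues with the weight $(1+x^2)^{\beta/2}w_N$.

The one-point density of $P_n$ is a constant multiple of
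\[
D_N(y)=|y|^ae^{-\beta NV_N(y)/2}\;\check\E\prod_{l=1}^{n-1}\frac{|y-x_l|^\beta}{(1+x_l^2)^{\beta/2}} .
\]
Put $V_{\rm eff}(y)=V(y)-\int\log\frac{(y-x)^2}{1+x^2}\,\mu(dx)$. This continuous function is minimal exactly on $\sigma$. The product is at most $(1+y^2)^{\beta n/2}$, so large $|y|$ is negligible by the growth assumption. For $y$ in a compact set, bound $|y-x_l|$ by $|y+\ii\epsilon-x_l|$, use the large deviation bound, and let $\epsilon\to0$. This gives, uniformly in $y$,
\[
D_N(y)\le|y|^a\exp\big(-\tfrac\beta2N(V_{\rm eff}(y)+o(1))\big).
\]
Jensen's inequality, applied to $\check\E$ and to the average over an interval in $\Omega$, gives
\[
\int D_N(y)\,dy\ge\exp\big(-\tfrac\beta2N(\min V_{\rm eff}+o(1))\big).
\]
The one-point density has total mass $n$. Hence the expected number of eigenvalues outside any neighbourhood of $\sigma$ is exponentially small, and (A1) holds.

\end{document}
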